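# How Many Epochs Does Fine-tuning Need? A Spectral Law with a Threshold at Quadratic Eigenvalue Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained models are usually fine-tuned for very few epochs. Sun and Raskutti (2026) ask why this is enough, and relate the accuracy of early stopping to the eigenvalue decay $\lambda_k\asymp k^{-2\beta}$ of the pretrained neural tangent kernel (NTK). We determine how many epochs are needed in this kernel regime. SGD with several momentum buffers and a warm-up of the labels matches the risk bound of ridge regression after a number of gradient evaluations given by an explicit spectral sum. Among optimizers with data-independent coefficients and for features of regular leverage, this sum is optimal for every spectrum: up to a constant for one pass, and up to a squared logarithm under arbitrary data reuse. For power laws we obtain the exact order of the number of epochs. One epoch attains the minimax rate at every level of target roughness if and only if $\beta\le1$. All six exponents that Sun and Raskutti measure on GPT-Neo lie below this threshold.

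## 1 Introduction

Fine-tuning recipes prescribe two to five epochs on datasets of very different sizes. Sun and Raskutti (2026) study this by linearizing a transformer around its pretrained weights. They bound the error of early-stopped gradient descent when the target correction lies in the reproducing kernel Hilbert space (RKHS) of the NTK. They also measure decay exponents between $\beta=0.51$ and $\beta=0.62$.

The number of epochs remains open. Each iteration of their method is a full pass, and reaching their rate takes polynomially many iterations. SGD is cheaper. However, for every $\beta>1/2$ there are targets outside the RKHS for which its optimal guarantee also needs polynomially many passes (Pillaud-Vivien et al., 2018). We ask which part of this cost is due to the optimizer and which part is due to the kernel. Our contributions are:

1. We give a momentum method that reaches regularization level $\lambda$ after $O(\mathcal C(\lambda))$ single-example gradients, with $\mathcal C$ defined in (3). The target is arbitrary and the features need only be bounded (Theorem 1).
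2. We prove lower bounds for all step-size schedules, momentum schemes, variance-reduction schemes and data orders that are fixed in advance (Theorem 2).
3. For $N$ examples, $E$ epochs and source exponent $r$, we show that the best risk has order
$$N^{-\frac{4\beta r}{4\beta r+1}}+(EN)^{-4r}$$
(Corollary 1). Tuning among polynomially many optimizers gains only logarithmic factors (Theorem 3).
4. For $\beta<1$, we show that one epoch learns a number of eigendirections proportional to $N$, using $O(\log\log N)$ momentum buffers (Corollary 2).

## 2 RELATED WORK

**Early stopping and data reuse.** Early stopping in an RKHS is analyzed by Yao et al. (2007) and Raskutti et al. (2014). Kernel descriptions of fine-tuning appear in Malladi et al. (2023) and Afzal et al. (2026). Pillaud-Vivien et al. (2018) show that multi-pass SGD attains optimal rates on rough targets in about $1/\lambda$ steps. Lin et al. (2025) derive related scaling laws for data reuse.

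**Stochastic acceleration.** Jain et al. (2018) accelerate streaming least squares and leave a matching lower bound open. Ferbach et al. (2025) improve power-law exponents with one scheduled momentum buffer.

The closest work is Yarotsky (2025). It treats noiseless power-law problems under a spectral model of the sampling noise. In our notation, it shows that long memory multiplies the exponent of SGD by any factor below $\min\{2,\,2\beta,\,2/(2r+1/(2\beta))\}$. The idea of trading acceleration against noise through the phase of a memory filter comes from that paper. We attain the endpoint $\min\{2,2\beta\}$ for $\beta\neq1$ and $r\le1$, and remove the third constraint. We also allow label noise and general distributions and spectra.

Our update is a weighted form of aggregated momentum (Lucas et al., 2019). Sums of square roots of eigenvalues also occur in zeroth-order optimization (Yue et al., 2023) and in recursively preconditioned solvers (Dereziński and Sidford, 2025).

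**Lower bounds.** Polynomial-degree arguments go back to Nemirovsky (1992). Arjevani and Shamir (2016) apply them to oblivious finite-sum methods on specially constructed problems. Our determinant bound holds for every feature distribution. Our sharp one-pass bound uses two classical tools of Carleman, a resolvent inequality and a differential inequality for subharmonic functions. We prove the forms that we need.

## 3 BASIC SETUP AND PRELIMS

### 3.1 Statistical framework

Let $\phi(x)=\nabla_\theta f_{\rm PT}(x)\in\mathbb R^p$ be the tangent features of any pretrained network. We fine-tune the linearized model $f_{\rm PT}+\langle\theta,\phi\rangle$ on $N\ge2$ independent examples. The label $y$ denotes the response minus $f_{\rm PT}(x)$. Set
$$L(\theta)=\mathbb E(y-\langle\theta,\phi\rangle)^2,\qquad \Sigma=\mathbb E\,\phi\phi^\top,\qquad \|v\|_M^2=v^\top Mv.$$
Let $\theta^*$ minimize $L$, and put $\sigma^2=L(\theta^*)$. The risk is $\mathcal R(\theta)=L(\theta)-\sigma^2=\|\theta-\theta^*\|_\Sigma^2$. Constants $c,C,C_0,C_1$ are universal unless stated otherwise.

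### 3.2 Neural tangent kernel and early stopping

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ are those of the NTK. Define the effective dimension and the maximal leverage by
$$d(u)=\sum_k\frac{\lambda_k}{\lambda_k+u},\qquad D(u)=\operatorname*{ess\,sup}\ \phi^\top(\Sigma+u)^{-1}\phi\ \ge\ d(u).$$
Stopping gradient flow at time $1/\lambda$ regularizes like the ridge solution $\theta_\lambda=(\Sigma+\lambda)^{-1}\Sigma\theta^*$. Our benchmark is its bias $\mathcal R(\theta_\lambda)$ plus the variance term $\sigma^2D(\lambda)/N$. The relevant levels are those with $d(\lambda)\le N$.

### 3.3 Scheduled optimizers

A *scheduled method* with $n$ gradient evaluations computes, for $0\le t<n$,
$$g_t=(\langle\theta_t,\phi_{i_t}\rangle-\rho_ty_{i_t})\phi_{i_t},\qquad \theta_t=-\sum_{t'<t}a_{tt'}g_{t'},\qquad \hat\theta=-\sum_{t<n}b_tg_t. \tag{1}$$
The indices $i_t$ and the scalars $\rho_t,a_{tt'},b_t$ may be random, but are independent of the data. The number of epochs is $n/N$. The method is *single-pass* if its indices are distinct.

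This class contains mini-batch and full-batch gradient descent with any schedule or shuffling. It also contains weight decay, heavy-ball and Nesterov momentum, averaging, SVRG and SAGA. It does not contain Adam or conjugate gradients.

### 3.4 The algorithm

Fix $n\ge2$, $\lambda>0$ and weights $\delta_j\ge0$ for $0\le j\le J=\lfloor\log_2n\rfloor$, with $\sum_j\delta_j\le1$. Put
$$\gamma=\frac1{\lambda n^2},\qquad \omega_j=\frac{2^j}n,\qquad \rho_t=\binom{t+2}2\Big/\binom{n+1}2 .$$
Start with $\theta_0=0$ and zero buffers. With $g_t$ as in (1), update
$$\begin{gathered}m\leftarrow m+g_t,\qquad m_j\leftarrow(1-\omega_j)m_j+g_t,\\ \theta_{t+1}=\theta_t-\gamma\Big(m+\sum_j\delta_jm_j\Big).\end{gathered} \tag{2}$$
The output is $\hat\theta=Z^{-1}\sum_{t<n}(n-t)\theta_t$, where $Z=\sum_{t<n}(n-t)\rho_t=(n+2)(n+3)/12$. This is a scheduled method, and the factors $\rho_t$ are the label warm-up.

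The cost of level $\lambda$ is
$$\mathcal C(\lambda)=\Big(\sum_{j\ge0}\sqrt{2^jD(4^j\lambda)}\Big)^2. \tag{3}$$
The default weights are $\delta_j=\sqrt{2^jD(4^j\lambda)/\mathcal C(\lambda)}$.

## 4 THEORETICAL GUARANTEES

### 4.1 Assumptions

**Assumption 4.1.** $\|\phi\|\le1$ almost surely, and $\mathbb Ey^2<\infty$.

This is in force throughout. It gives $D(u)\le1/u$, so (3) is finite.

**Assumption 4.2 (regular leverage).** $D(u)\le\kappa\,d(u)$ for all $u\ge\lambda$.

This holds when the kernel eigenfunctions are bounded by $\sqrt\kappa$. It makes $\mathcal C$ a function of the eigenvalues, up to the factor $\kappa$. Theorem 1 does not use it.

### 4.2 Fine-tuning

**Lemma 1 (Mean and fluctuation).** *Run (2) on independent examples. Put $\tilde\delta_i=\sum_j\delta_j2^{-|i-j|}$, and suppose that*
$$n^2\ge\frac{2\lambda_1}\lambda,\qquad n\ge C_0\sum_{i=0}^J\frac{2^iD(4^i\lambda)}{\tilde\delta_i}. \tag{4}$$
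*Then $\mathbb E\hat\theta=q(\Sigma)\,\mathbb E[y\phi]$, where $q$ depends only on $n,\lambda,\delta$. For $0\le u\le\lambda n^2/2$,*
$$|q(u)|\le\frac C{u+\lambda},\qquad |1-uq(u)|\le\frac{C\lambda}{u+\lambda}.$$
*Moreover, $\mathbb E\|\hat\theta-\mathbb E\hat\theta\|^2_{\Sigma+\lambda}\le C\,D(\lambda)L(\theta_\lambda)/n$.*

**Theorem 1.** *Run (2) with the default weights and $n\ge C_1\max\{1,\mathcal C(\lambda)\}$.*

*(a) If $n\le N$ and no example is repeated, then*
$$\mathbb E\,\mathcal R(\hat\theta)\le C\Big[\mathcal R(\theta_\lambda)+\frac{\sigma^2D(\lambda)}n\Big].$$

*(b) Let $n\ge N\ge24D(\lambda)\log N$, and sample indices uniformly with replacement. There is an event $\mathcal E$, determined by the inputs and of probability at least $1-2N^{-2}$, such that*
$$\mathbb E[\mathcal R(\hat\theta)\mathbf 1_{\mathcal E}]\le C\Big[\mathcal R(\theta_\lambda)+\lambda\|\theta_\lambda\|^2+\frac{\sigma^2D(\lambda)}N\Big].$$

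*Both parts remain true if $D$ is replaced everywhere by an upper bound.*

Thus $O(1+\mathcal C(\lambda)/N)$ epochs suffice.

*Proof sketch.*

1. An eigendirection with eigenvalue $u\approx4^j\lambda$ behaves like an oscillator of frequency $\omega_j$. Buffer $j$ damps it at rate $\delta_j\omega_j$.
2. An exact dissipation identity shows that it feeds back a fraction $O(\omega_j/\delta_j)$ of the squared residual as noise.
3. Summing over directions gives (4), and optimizing the weights gives (3).
4. The warm-up keeps the residuals, on average over the run, as small as those of $\theta_\lambda$.

Appendix A gives the complete proof.

**Remark 4.1.** Part (a) uses $D$ only through $D\ge d$ and the inequality $\mathbb E[\phi^\top(\Sigma+u)^{-1}\phi\;f^2]\le D(u)\,\mathbb Ef^2$ for linear functions $f$ of $(\phi,y)$. It therefore also covers centered Gaussian features with independent centered noise, taking $D=3d$.

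### 4.3 Lower bounds

For $0<s\le1$ and a vector $\theta^*$, consider the noiseless problem with features $\sqrt s\,\phi$ and labels $\langle\theta^*,\sqrt s\,\phi\rangle$. A scheduled method *resolves level $\lambda$* if
$$\mathbb E\|\hat\theta-\theta^*\|^2_{s\Sigma}\le\lambda\|\theta^*\|^2\qquad\text{for all }s\in(0,1]\text{ and all }\theta^*. \tag{5}$$
Its schedule may depend on the law of $\phi$. The parameter $s$ is present because a guarantee based on upper bounds for the spectrum must survive shrinking the kernel.

Theorem 1, applied at level $\lambda/C$, gives (5) with $n=O(1+\mathcal C(\lambda))$. In case (b) the expectation is conditional on $\mathcal E$, and one event serves all $s$.

**Theorem 2.** *Suppose that a scheduled method with $n$ evaluations resolves level $\lambda$.*

*(a) For every feature distribution and every pattern of data reuse,*
$$n\ge\frac k7\sqrt{\frac{\lambda_k}\lambda}\qquad\text{whenever }\lambda_k\ge16\lambda.$$
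*Under Assumption 4.2, consequently, $\mathcal C(\lambda)\le C\kappa\,(n+d(\lambda))\log^2(2+\lambda_1/\lambda)$. These bounds also hold if (5) is conditional on an event that does not depend on $s$ or $\theta^*$.*

*(b) Let the method be single-pass with nonrandom coefficients. Let $\phi$ have coordinates $\sqrt{\lambda_k}z_k$, where the $z_k$ are independent, with mean zero, variance one and $\mathbb Ez_k^4\ge2$. Under Assumption 4.2,*
$$\mathcal C(\lambda)\le C\kappa\,(n+d(\lambda)).$$

For example, $z_k\in\{0,\pm\sqrt2\}$ satisfies (b) with $\kappa=2$. For such features and $d(\lambda)\le N$, one epoch suffices if and only if $\mathcal C(\lambda)\lesssim N$, up to universal constants and whatever the spectrum.

*Proof sketch.*

1. Each gradient has rank one. Hence a principal $k\times k$ minor of the map from target to error has degree at most $n$ in $s$, rather than $kn$.
2. This minor equals $1$ at $s=0$ and is exponentially small in $k$ on $[4\lambda/\lambda_k,1]$. This gives (a).
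3. In one pass, sampling noise limits the Frobenius norms of the feedback matrices. These norms control the growth of the bias polynomial off the real axis.
4. A growth lemma combines these constraints across scales and recovers (3).

Appendix B gives the complete proof.

## 5 Specific fine-tuning settings

### 5.1 Polynomial eigenvalue decay

Fix $\beta>1/2$ and $\kappa\ge1$, and assume that
$$D(u)\le\kappa u^{-1/(2\beta)}\qquad\text{for all }u>0. \tag{6}$$
This follows from $\lambda_k\lesssim k^{-2\beta}$ and bounded eigenfunctions. For $0<r\le1/2$, let $\mathcal P$ be the class of problems satisfying (6), $\sigma\le1$ and $\|\Sigma^{1/2-r}\theta^*\|\le1$. The case $r=1/2$ is the RKHS assumption, and smaller $r$ means a rougher target. Constants in this subsection and in Appendix C may depend on $\beta,r,\kappa$.

**Corollary 1.** *For large $N$ and all $n\ge N$, the smallest worst-case expected risk over $\mathcal P$ of a scheduled method has order*
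$$N^{-\frac{4\beta r}{4\beta r+1}}+n^{-4r}.$$
*For $n>N$, the upper bound is on the event of Theorem 1(b). The first term is a lower bound for all estimators. Hence the number of epochs needed for the minimax rate has order*
$$\max\Big\{1,\ N^{\frac{\beta}{4\beta r+1}-1}\Big\}.$$
*This is bounded for every $r$ if and only if $\beta\le1$, and one epoch then suffices.*

**Corollary 2.** *Assume (6) with $\beta<1$. For every target, every noise level and every $\lambda\ge CN^{-2\beta}$, one epoch of (2) with $O(\log\log N)$ buffers achieves*
$$\mathbb E\,\mathcal R(\hat\theta)\le C\big[\mathcal R(\theta_\lambda)+\sigma^2\lambda^{-1/(2\beta)}/N\big].$$

Here $N^{-2\beta}$ is the order of the $N$-th eigenvalue. One epoch therefore covers all relevant levels, up to a constant.

The exponent of the lower bound survives tuning of learning rates, schedules and stopping times, even with access to the test error.

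**Theorem 3.** *Take any $Q\ge2$ scheduled methods, each with at most $n$ evaluations, where $n\ge2$. There is a noiseless problem in $\mathcal P$ on which, with probability at least $9/10$, all of them have risk at least*
$$c\,n^{-4r}(\log Q\cdot\log n)^{-4\beta r-1}.$$

### 5.2 Strongly convex problems

Let $\Sigma\succeq\mu I$ and $\sigma=0$. Apply Theorem 1(a) with $\lambda=c\mu$ to the current residuals, using fresh examples. Since $\mathcal R(\theta_\lambda)\le c^2\mathcal R(0)$, each run halves the expected risk. Relative error $\epsilon$ therefore costs $O(\mathcal C(\mu)\log(1/\epsilon))$ examples.

The bound $D(u)\le\min\{D(0),1/u\}$ gives $\mathcal C(\mu)\le C\sqrt{D(0)/\mu}$. This is the rate of Jain et al. (2018) in its bounded-feature form. The improvement can be polynomial. For $\lambda_k\asymp k^{-2\beta}$ with $k\le p$, $\beta<1$ and bounded eigenfunctions, the cost falls from $p^{\beta+1/2}$ to $p$.

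## 6 Practical Insights

### 6.1 The optimizer determines the threshold

The table lists the evaluations used to reach level $\lambda$ when $\lambda_k\asymp k^{-2\beta}$.

| Method | Gradient evaluations |
|---|---|
| SGD (Pillaud-Vivien et al., 2018) | $\lambda^{-1}$ |
| One momentum buffer (Ferbach et al., 2025) | $\lambda^{-2\beta/(4\beta-1)}$ |
| Algorithm (2), $\beta<1$ | $\lambda^{-1/(2\beta)}$ |
| Algorithm (2), $\beta=1$ | $\lambda^{-1/2}\log^2(1/\lambda)$ |
| Algorithm (2), $\beta>1$ | $\lambda^{-1/2}$ |

By Theorem 2(b), even the squared logarithm at $\beta=1$ is necessary for single-pass methods.

### 6.2 The measured exponents

At the level $\lambda=N^{-2\beta}$, the SGD count is $N^{2\beta-1}$ epochs. We insert the exponents and dataset sizes of Sun and Raskutti and ignore constants. This gives about $1.2$ epochs for RTE, $2.3$ for MRPC and $3.4$ for STS-12, but about $37$ for Amazon Reviews. Corollary 2 removes this growth with $N$.

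These figures are only illustrative. The exponents were fitted on 100 examples, and the leverage condition (6) has not been checked for these models.

## 7 DISCUSSION

In the kernel regime, the sum (3) governs the number of epochs, and the threshold for a single epoch is $\lambda_k\asymp k^{-2}$.

The results concern the linearized model with squared loss. We have not optimized constants or run experiments. The lower bounds concern scheduled methods. Some restriction is necessary, because an algorithm that stores all $N$ feature vectors can solve ridge regression after one pass. For general spectra with data reuse, our bounds differ by a squared logarithm, and we do not know whether reuse can save that factor.

## Appendix A Upper bounds

### A.1 The scalar filter

For a power series $f$, let $[f]_t$ be its $t$-th coefficient, and put $\|f\|_{[n]}^2=\sum_{t<n}|[f]_t|^2$. Fix $0\le u\le\lambda n^2/2$ and let $a=\sqrt{\gamma u}$, so that $a^2\le1/2$. Define
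$$\chi=\frac{(1-z)^2}z,\qquad h=1+\sum_j\delta_j\frac{1-z}{1-(1-\omega_j)z},\qquad F=\chi+a^2h,$$
$$G_u=\frac{\gamma h}F,\qquad S_u=\frac\chi F=1-uG_u,\qquad \rho(z)=\binom{n+1}2^{-1}(1-z)^{-3}.$$

**Lemma 2.** *The functions $G_u$ and $S_u$ are analytic in the unit disc, and $G_u(0)=0$. Choose $i\geq0$ with $4^i\lambda\le u+\lambda<4^{i+1}\lambda$. Then $i\le J$ and*
$$u\|G_u\|_{[n]}^2\le\frac{C\,2^i}{n\tilde\delta_i(u+4^i\lambda)}, \tag{7}$$
$$\Big\|\frac{G_u}{1-z}\Big\|_{[n]}^2\le\frac{Cn}{(u+\lambda)^2},\qquad \|S_u\rho\|_{[n]}^2\le\frac{Cn\lambda^2}{(u+\lambda)^2}. \tag{8}$$

*Proof.* **Dissipation.** Each fraction in $h$ maps the unit disc into the disc with diameter $[0,2]$. Hence $\operatorname{Re}h\ge1$ and $|h|\le3$. Direct computation gives $\operatorname{Im}F=-\nu(z)\operatorname{Im}z$, where
$$\nu(z)=|z|^{-2}-1+a^2\sum_j\frac{\delta_j\omega_j}{|1-(1-\omega_j)z|^2}>0.$$
Also $F>0$ on $(0,1)$, and $F\le-4+3a^2<0$ on $(-1,0)$. So $F$ has no zero in the disc, and $1/F=z+O(z^2)$ is analytic with real coefficients.

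From now on let $z=\varrho e^{\mathrm i\vartheta}$ with $\varrho=1-1/n$, and integrate over $\vartheta\in[-\pi,\pi]$. The first Taylor coefficient of $1/F$ gives $\int\operatorname{Im}(1/F)\sin\vartheta=\pi\varrho$. Equivalently,
$$\int\frac{\nu\sin^2\vartheta}{|F|^2}=\pi. \tag{9}$$

**The resonant band.** Let $B=\{\vartheta:|F|<a^2/2\}$ and $\bar a^2=a^2+n^{-2}=\gamma(u+\lambda)$. Then $2^i/n\le\bar a<2^{i+1}/n$. Since $\bar a<1$, we have $i\le J$.

Outside $B$, we have $|1-z|^2\le|\chi|\le|F|+3a^2\le7|F|$. Therefore
$$|F|\ge\tfrac19(|1-z|^2+a^2)\ge c(\bar a^2+\vartheta^2). \tag{10}$$

On $B$, we have $\operatorname{Re}\chi<-a^2/2$ and $|\chi|\le7a^2/2<2$. Since $\operatorname{Re}\chi=(\varrho+1/\varrho)\cos\vartheta-2$, this forces $\cos\vartheta>0$. It follows that $\operatorname{Re}\chi\ge-2\sin^2\vartheta$. Using also $|1-z|^2=\varrho|\chi|$, we obtain on $B$
$$\sin^2\vartheta\ge a^2/4,\qquad a/2\le|1-z|\le2a.$$
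Because $|1-z|\ge1/n$, a nonempty $B$ forces $a\ge\bar a/\sqrt5$.

On $B$ we also have $|1-(1-\omega_j)z|\le2a+\omega_j$. Hence $\nu\ge1/n+c\,\omega_i\tilde\delta_i$ there, and (9) gives
$$\int_B|F|^{-2}\le\frac C{\bar a^2(1/n+\omega_i\tilde\delta_i)}. \tag{11}$$

**Conclusion.** Combine (10) and (11) with $\tilde\delta_i\le1$ and $\int|1-z|^{-2}\le2\pi n$. This yields
$$\int|F|^{-2}\le\frac C{\omega_i^3\tilde\delta_i},\qquad \int|F|^{-2}|1-z|^{-2}\le\frac{Cn}{\bar a^4}.$$
Since $\varrho^{2n}\ge1/16$, Parseval's identity gives $\|f\|_{[n]}^2\le C\int|f|^2$.

The first integral proves (7), because $u\gamma^2\le\bar a^4/(u+\lambda)$ and $u+4^i\lambda\le2(u+\lambda)$. The second proves (8), because $S_u\rho=\binom{n+1}2^{-1}/(z(1-z)F)$ and $\gamma n^2=1/\lambda$. ∎

### A.2 Proof of Lemma 1

Let $e_t=\theta_t-\rho_t\theta^*$, and write $g_t=\varepsilon_t\phi_{i_t}=\Sigma e_t+\xi_t$, where $\varepsilon_t$ is the scalar residual. The $\xi_t$ are martingale differences. For every fixed $M\succeq0$,
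$$\mathbb E\|\xi_t\|_M^2\le\mathbb E\big[\varepsilon_t^2\|\phi_{i_t}\|_M^2\big],\qquad \mathbb E\varepsilon_t^2=\mathbb E\|e_t\|_\Sigma^2+\rho_t^2\sigma^2. \tag{12}$$
In generating functions, (2) reads $\chi\theta=-\gamma hg$. Solving in each eigendirection gives, for the first $n$ coefficients,
$$e=-S_\Sigma\,\rho\,\theta^*-G_\Sigma\,\xi,\qquad \theta=G_\Sigma\,\rho\,\Sigma\theta^*-G_\Sigma\,\xi. \tag{13}$$

Put $H(u)=u\|G_u\|^2_{[n]}$. By (7) and (4), for $C_0$ large enough,
$$\phi^\top H(\Sigma)\phi\le\frac Cn\sum_{i\le J}\frac{2^iD(4^i\lambda)}{\tilde\delta_i}\le\frac12.$$
Note that $\mathcal R(\theta_\lambda)=\|\lambda(\Sigma+\lambda)^{-1}\theta^*\|_\Sigma^2$. Orthogonality of martingale differences, together with (8), (12) and (13), gives
$$\sum_{t<n}\mathbb E\varepsilon_t^2\le n\sigma^2+Cn\,\mathcal R(\theta_\lambda)+\frac12\sum_{t<n}\mathbb E\varepsilon_t^2.$$
All terms are finite, so $\sum_{t<n}\mathbb E\varepsilon_t^2\le CnL(\theta_\lambda)$.

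Let $\Gamma_t(u)=[G_u/(1-z)^2]_t$. Cauchy–Schwarz and (8) give $|\Gamma_t(u)|\le Cn/(u+\lambda)$ for $t<n$. Since $\hat\theta=Z^{-1}[\theta/(1-z)^2]_{n-1}$, equation (13) yields
$$\hat\theta=q(\Sigma)\Sigma\theta^*-\frac1Z\sum_{t<n}\Gamma_{n-1-t}(\Sigma)\xi_t,\qquad q(u)=\frac1Z\sum_{t<n}\rho_t\Gamma_{n-1-t}(u).$$
The bound on $q$ follows from $Z\ge n^2/12$. The bound on $1-uq(u)=Z^{-1}\sum_{t<n}(n-t)[S_u\rho]_t$ follows from (8) and Cauchy–Schwarz. Finally, (12) gives
$$\mathbb E\|\hat\theta-\mathbb E\hat\theta\|_{\Sigma+\lambda}^2\le\frac{CD(\lambda)}{n^2}\sum_{t<n}\mathbb E\varepsilon_t^2\le\frac{CD(\lambda)}nL(\theta_\lambda).\qquad∎$$

### A.3 Proof of Theorem 1

With the default weights, $\tilde\delta_i\ge\delta_i$, so the sum in (4) is at most $\mathcal C(\lambda)$. If $4^i\lambda\le\lambda_1<4^{i+1}\lambda$ with $i\ge0$, then $D(4^i\lambda)\ge1/2$. This gives $\mathcal C(\lambda)\ge\frac14\sqrt{\lambda_1/\lambda}$. If $\lambda_1<\lambda$, the first condition in (4) follows from $n\ge2$. Thus (4) holds for large $C_1$. Part (a) now follows from Lemma 1 and $D(\lambda)\le n$.

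**The event in (b).** Let $\hat\Sigma$ be the empirical second-moment matrix, and set
$$\mathcal E=\{\Sigma+\lambda\preceq2(\hat\Sigma+\lambda)\}.$$
Write $D=D(\lambda)$ and define
$$Y_i=D^{-1}(\Sigma+\lambda)^{-1/2}\phi_i\phi_i^\top(\Sigma+\lambda)^{-1/2},\qquad M=\mathbb EY_i,\qquad X=NM-\sum_iY_i.$$
Then $\mathcal E=\{\lambda_{\max}(X)\le N/(2D)\}$.

For independent symmetric matrices $X_i$, Tropp (2012) proves that $\mathbb E\operatorname{tr}e^{\sum X_i}\le\operatorname{tr}\exp\sum\log\mathbb Ee^{X_i}$. Since $0\preceq Y_i\preceq I$, we have $\log\mathbb Ee^{-Y_i}\preceq-(1-1/e)M$. Therefore
$$\mathbb E\operatorname{tr}(e^X-X-I)\le\operatorname{tr}(e^{NM/e}-I)\le d(\lambda)e^{N/(eD)}.$$
The function $e^t-t-1$ is nonnegative, and is at least $e^t/2$ for $t\ge2$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le2d(\lambda)e^{-N/(8D)}\le2N^{-2}$.

**The risk in (b).** On $\mathcal E$, the empirical distribution has maximal leverage at most $2D(u)$ for all $u\ge\lambda$. After enlarging $C_1$, Lemma 1 therefore applies to it, conditionally on the sample.

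Put $v=\theta_\lambda$ and $\zeta=N^{-1}\sum_i(y_i-\langle v,\phi_i\rangle)\phi_i$. The conditional mean of $\hat\theta-v$ is
$$-(I-\hat\Sigma q(\hat\Sigma))v+q(\hat\Sigma)\zeta.$$
Let $\hat L$ be the empirical loss. The empirical ridge solution has loss at most $\hat L(v)+\lambda\|v\|^2$. Hence, on $\mathcal E$,
$$\mathbb E\big[\|\hat\theta-v\|_\Sigma^2\mid\text{sample}\big]\le C\Big[\lambda\|v\|^2+\|\zeta\|^2_{(\Sigma+\lambda)^{-1}}+\frac Dn\hat L(v)\Big].$$
Since $\mathbb E\zeta=\lambda v$, we have $\mathbb E\|\zeta\|^2_{(\Sigma+\lambda)^{-1}}\le\lambda\|v\|^2+DL(v)/N$. Taking expectations proves (b). ∎

## Appendix B Lower bounds

Let block $i\ge0$ consist of the eigenvalues in $[4^i\lambda,4^{i+1}\lambda)$, and let $k_i$ be their number. Then $k_i\le2d(\lambda)$ and
$$d(4^j\lambda)\le2\cdot4^{-j}d(\lambda)+\sum_ik_i\min\{1,4^{i+1-j}\}.$$
Multiply by $2^j$, take square roots termwise, and sum over $j$. Under Assumption 4.2 this gives
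$$\sqrt{\mathcal C(\lambda)}\le C\sqrt\kappa\Big(\sqrt{d(\lambda)}+\sum_i\sqrt{2^ik_i}\Big). \tag{14}$$

### B.1 Proof of Theorem 2(a)

Fix the inputs and the schedule. Let $\Phi$ be the $n\times p$ matrix with rows $\phi_{i_t}^\top$. Let $K$ be the strictly lower triangular matrix with entries $a_{tt'}\langle\phi_{i_t},\phi_{i_{t'}}\rangle$. Solving (1) gives $\theta^*-\hat\theta=M(s)\theta^*$, where
$$M(s)=I-s\,\Phi^\top\operatorname{diag}(b)(I+sK)^{-1}\operatorname{diag}(\rho)\Phi.$$
Let $V=(v_1,\dots,v_k)$ contain the leading eigenvectors of $\Sigma$. Since $\det(I+sK)=1$, Sylvester's identity gives
$$\Delta(s):=\det(V^\top M(s)V)=\det\big(I_n+sK-s\operatorname{diag}(\rho)\Phi VV^\top\Phi^\top\operatorname{diag}(b)\big).$$
Thus $\Delta$ is a polynomial of degree at most $n$, and $\Delta(0)=1$.

Conjugate $V^\top M(s)V$ by $\operatorname{diag}(\sqrt{\lambda_l})$ and apply Hadamard's inequality:
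$$\Delta(s)^2\le\prod_{l\le k}\frac{\|M(s)v_l\|_\Sigma^2}{\lambda_l}.$$
Put $s_0=4\lambda/\lambda_k\le1/4$. For $s\in[s_0,1]$, condition (5) bounds the expectation of each factor by $1/4$. Jensen's inequality gives $\mathbb E\log|\Delta(s)|\le-k\log2$.

Let $\varpi$ be the harmonic measure on $[s_0,1]$ seen from $0$. Every polynomial $\Delta$ of degree at most $n$ satisfies
$$\log|\Delta(0)|\le\int\log|\Delta|\,d\varpi+n\log\frac{1+\sqrt{s_0}}{1-\sqrt{s_0}}.$$
Indeed, $\log|\Delta|$ minus $n$ times the Green function with pole at infinity is subharmonic off the interval and bounded above (Ransford, 1995). The last logarithm is that Green function at $0$, and it is at most $2\sqrt{s_0}\log3$.

Taking expectations gives $k\log2\le4n\sqrt{\lambda/\lambda_k}\,\log3$, which proves the first claim. No independence was used, so conditioning is permitted.

In particular, $2^ik_i\le7n$ for $i\ge2$. There are $O(\log(2+\lambda_1/\lambda))$ nonempty blocks, so (14) proves the second claim. ∎

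### B.2 A growth lemma

**Lemma 3.** *There is a universal constant $R_0\ge e^3$ with the following property. Let $f$ be a real polynomial with $f(0)=0$, $f'(0)=1$ and $|f|\le1$ on $[-X,X]$. Let $m\ge0$ be measurable on a set $\mathcal G\subset[R_0,X]$, and suppose that*
$$|f(Re^{\mathrm i\vartheta})|\le(1+4Rm(R))\,e^{2m(R)\sin^2\vartheta}\qquad(R\in\mathcal G,\ \vartheta\in\mathbb R).$$
*Then $\int_{\mathcal G}dR/m(R)\le C$.*

*Proof.* Radii with $m(R)>R^{3/2}$ contribute at most $2$, so we remove them. Choose a smooth convex function $\Psi$ that vanishes on $(-\infty,0]$ and equals $t-1$ for $t\ge2$. For $\tau\le\log X$ and $0\le\vartheta\le\pi$, put
$$V(\tau,\vartheta)=\Psi\big(\log|f(e^{\tau+\mathrm i\vartheta})|\big),\qquad Y(\tau)^2=\int_0^\pi V^2\,d\vartheta.$$
The function $V$ is smooth, nonnegative and subharmonic. It vanishes at $\vartheta=0,\pi$ and for very negative $\tau$.

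**Monotone quantities.** Integration by parts gives $\frac12(Y^2)''\ge\int V_\tau^2+\int V_\vartheta^2$. Hence $Y$ is nondecreasing. Where $Y>0$, the Cauchy–Schwarz and Wirtinger inequalities give
$$YY''\ge\int V_\vartheta^2\ge Y^2. \tag{15}$$
So $e^\tau(Y'-Y)$ is nondecreasing there. Its limit at the last zero of $Y$ is nonnegative. Consequently, both
$$\mu=e^{-\tau}Y\qquad\text{and}\qquad w=\mu'+2\mu$$
are nondecreasing, and $w'=e^{-\tau}(Y''-Y)$.

Cauchy's estimate gives $\max_{|z|=e^2}|f|\ge e^2$, so $V\ge1$ somewhere at $\tau=2$. The Poisson inequality on $|z|\le e^3$ and conjugation symmetry then give $Y(3)\ge c$. Thus $Y\ge cR$ whenever $R=e^\tau\in[e^3,X]$.

**Extra growth on $\mathcal G$.** For $R\in\mathcal G$, we have $V\le5\log R+2m\sin^2\vartheta$. For large $R_0$ this implies $Y\le8m$.

Write $V=a\sin\vartheta+U$, with $U$ orthogonal to $\sin\vartheta$. The sine series of $U$ starts at frequency two, so
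$$\int V_\vartheta^2-Y^2=\int(U_\vartheta^2-U^2)\ge\frac34\int U_\vartheta^2\ge3\int U^2.$$
We claim that the left side is at least $cY^3/m$.

If $a\le Y/2$, then $\int U^2\ge Y^2/2$, because $a\ge0$. The claim follows from $Y\le8m$.

If $a>Y/2$, let $\vartheta_0=Y/(32m)\le1/4$. For large $R_0$, we have $Y\vartheta_0\ge c\sqrt R\ge40\log R$. Then $V(\tau,\vartheta_0)\le\frac3{16}Y\vartheta_0$, whereas $a\sin\vartheta_0\ge0.49\,Y\vartheta_0$. Hence
$$\int U_\vartheta^2\ge\frac{U(\vartheta_0)^2}{\vartheta_0}\ge\frac{Y^2\vartheta_0}{16}=\frac{Y^3}{512\,m}.$$
This proves the claim. By (15), it follows that $w'\ge c\mu^2R/m$ on $\mathcal G$.

**Integration.** If $\mu'\le\mu$, then $w\le3\mu$, so $R/m\le Cw'/w^2$. If $\mu'>\mu$, then $R/m\le8/\mu\le8\mu'/\mu^2$. Since $dR=R\,d\tau$,
$$\int_{\mathcal G}\frac{dR}{m}\le C\int_3^{\log X}\Big(\frac{w'}{w^2}+\frac{\mu'}{\mu^2}\Big)d\tau\le\frac C{\mu(3)}\le C.\qquad∎$$

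### B.3 Proof of Theorem 2(b)

Fix $i_0\ge3$ with $2^{i_0-1}\ge R_0$. Choose the target with $(\theta_k^*)^2=4^{-i}/k_i$ for $k$ in a block $i\ge i_0$, and with all other coordinates zero. Then $\|\theta^*\|\le1$.

Let $A=(a_{tt'})$, and regard $\rho$ and $b$ as vectors in $\mathbb R^n$. Define
$$S(u)=(I+uA)^{-1},\qquad T(u)=I-S(u),\qquad \psi(u)=1-u\,b^\top S(u)\rho.$$
The matrix $T(u)$ is strictly lower triangular, and $\psi$ is a polynomial.

**The noise budget.** Fix $s$, and write $u_k=s\lambda_k$, $S_k=S(u_k)$ and $T_k=T(u_k)$. Put $e_t=\theta_t-\rho_t\theta^*$ and $L_t=\mathbb E\|e_t\|_{s\Sigma}^2$.

Since examples are not repeated, $\xi_t=g_t-s\Sigma e_t$ is a martingale difference. The conditional variance of its $k$-th coordinate is
$$u_k\big(\|e_t\|^2_{s\Sigma}+(\mathbb Ez_k^4-2)u_ke_{t,k}^2\big).$$
Hence $\mathbb E\xi_{t,k}^2\ge u_kL_t$. Solving (1) in coordinate $k$ gives
$$e_{\cdot,k}=-\theta_k^*S_k\rho-S_kA\,\xi_{\cdot,k},\qquad \hat\theta_k-\theta_k^*=-\psi(u_k)\theta_k^*-b^\top S_k\xi_{\cdot,k}. \tag{16}$$
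Take second moments, and use (5) for the output. We obtain
$$L_t\ge\sum_k\Big[u_k(\theta_k^*)^2(S_k\rho)_t^2+\sum_{t'<t}(T_k)_{tt'}^2L_{t'}\Big],\qquad \sum_{k,t}u_k^2(S_k^\top b)_t^2L_t\le\lambda. \tag{17}$$

To obtain positive weights, define $L_t'=1+\sum_k\sum_{t'<t}(T_k)^2_{tt'}L'_{t'}$ and replace $L_t$ by $L_t+\epsilon L_t'$. The first inequality in (17) is preserved. For small $\epsilon>0$, the second holds with $2\lambda$ in place of $\lambda$, uniformly over $s\in[1/16,1]$.

With these weights, let $W=\operatorname{diag}(\sqrt{L_t})$ and set
$$\alpha_k=u_kWS_k^\top b,\qquad \eta_k=\sqrt{u_k}\,\theta_k^*W^{-1}S_k\rho,\qquad \tilde T_k=W^{-1}T_kW,$$
$$m_k(s)=\|\eta_k\|^2+\|\tilde T_k\|_F^2+\frac n\lambda\|\alpha_k\|^2.$$
Divide the first inequality in (17) by $L_t$ and sum over $t$. Together with the second, this gives
$$\sum_km_k(s)\le3n. \tag{18}$$

**Growth of the bias polynomial.** For a strictly triangular matrix $\tilde T$ and $\zeta\in\mathbb C$, Carleman's inequality states that
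$$\|(I+\zeta\tilde T)^{-1}\|^2\le\exp(1+|\zeta|^2\|\tilde T\|_F^2). \tag{19}$$
To prove it, note that the squared singular values of $I+\zeta\tilde T$ have product $1$ and sum $n+|\zeta|^2\|\tilde T\|_F^2$. Apply $t\le e^{t-1}$ to all but the smallest.

The resolvent identity gives
$$\psi(u_k(1+\zeta))=\psi(u_k)-\frac{\zeta\,\alpha_k^\top(I+\zeta\tilde T_k)^{-1}\eta_k}{\sqrt{u_k}\,\theta_k^*}.$$
Let $k$ lie in a block $i\ge i_0$, and let $R\in[2^{i-1},2^i)$. Choose $s=\lambda R^2/\lambda_k\in[1/16,1]$. Then $u_k=\lambda R^2$ and $u_k(\theta_k^*)^2\ge\lambda/(4k_i)$. Also $\|\alpha_k\|\|\eta_k\|\le\frac12m_k\sqrt{\lambda/n}$, and $k_i\le n$ by part (a). So (19) yields
$$|\psi(\lambda R^2(1+\zeta))|\le|\psi(\lambda R^2)|+|\zeta|\,m_k\,e^{(1+m_k|\zeta|^2)/2}. \tag{20}$$

Set $f(z)=z\psi(\lambda z^2)$ and $X=\sqrt{\lambda_1/\lambda}$. Then $f(0)=0$ and $f'(0)=1$. Applying (5) and (16) with the first coordinate vector as target gives $|f|\le1$ on $[-X,X]$.

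Let $\mathcal G$ be the union of the intervals $[2^{i-1},2^i)$ over nonempty blocks $i\ge i_0$. On the $i$-th interval, let $m(R)$ be the minimum of $m_k(\lambda R^2/\lambda_k)$ over $k$ in block $i$. Taking $\zeta=e^{2\mathrm i\vartheta}-1$ in (20) verifies the hypothesis of Lemma 3.

**Conclusion.** In the following sums, $i$ runs over the nonempty blocks with $i\ge i_0$. By (18),
$$\sum_ik_i\int_{2^{i-1}}^{2^i}m(R)\frac{dR}R\le\frac12\int_{1/16}^1\sum_km_k(s)\frac{ds}s\le5n.$$
Cauchy–Schwarz and Lemma 3 now give
$$\sum_i\sqrt{2^ik_i}\le C\sum_i\int_{2^{i-1}}^{2^i}\sqrt{\frac{k_i}R}\,dR\le C\sqrt{5n}\,\Big(\int_{\mathcal G}\frac{dR}{m}\Big)^{1/2}\le C\sqrt n.$$
The blocks with $i<i_0$ contribute at most $C\sqrt{d(\lambda)}$. Inequality (14) completes the proof. ∎

## Appendix C Polynomial decay

We use one family of examples. Fix $k\ge1$, put $U=k^{-2\beta}$, and choose $u_1,\dots,u_k\in(0,U]$. Draw $l$ uniformly from $\{1,\dots,k\}$, and let $\phi$ be $\sqrt{ku_l}$ times the $l$-th coordinate vector. Then $\Sigma=\operatorname{diag}(u_l)$ and $\|\phi\|\le1$. Condition (6) holds because $D(u)\le k\min\{1,U/u\}\le u^{-1/(2\beta)}$.

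### C.1 Proof of Corollary 1

**Upper bound.** Insert $D(u)\le\min\{\kappa u^{-1/(2\beta)},1/u\}$ into (3). The geometric sums give the last three rows of the table in Section 6.1. Also,
$$\mathcal R(\theta_\lambda)+\lambda\|\theta_\lambda\|^2=\sum_k\frac{\lambda\lambda_k}{\lambda+\lambda_k}(\theta_k^*)^2\le\lambda^{2r}.$$
Take $\lambda=\max\{N^{-2\beta/(4\beta r+1)},\,C'n^{-2}\}$ with $C'$ large. Then $D(\lambda)\log N=o(N)$.

For $\beta\le1$ we have $\mathcal C(\lambda)=o(N)$. For $\beta>1$ we have $C_1\mathcal C(\lambda)\le n$ by the choice of $C'$. Theorem 1 gives the stated rate, using part (a) when $n=N$.

**The first term.** Take $k=\lceil N^{1/(4\beta r+1)}\rceil$, all $u_l=U$, and standard Gaussian noise. Let the regression function equal $\pm U^r$ on each input, with independent uniform signs. These problems lie in $\mathcal P$.

The number $N_l$ of observations of input $l$ satisfies $\mathbb E[N_lU^{2r}]\le1$. So every estimator errs on each sign with probability at least $c$. Each error costs at least $U^{2r}/k$. The expected risk is therefore at least $cU^{2r}\asymp N^{-4\beta r/(4\beta r+1)}$.

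**The second term.** Take $k=1$, $u_1=s$, no noise, and $s^{1-2r}(\theta^*)^2=1$. The expected risk is $s^{2r}\mathbb E\Delta(s)^2$, with $\Delta$ as in B.1.

Suppose that this is at most $\epsilon$ for all $s\in(0,1]$. Then $\mathbb E\Delta(s)^2\le1/4$ for $s\ge s_0=(4\epsilon)^{1/(2r)}$. Either $s_0>1/4$, or the harmonic-measure inequality of B.1 gives $n\sqrt{s_0}\ge c$. In both cases $\epsilon\ge cn^{-4r}$. ∎

### C.2 Proof of Corollary 2

Let $\eta=(1/\beta-1)/2>0$. Set $\delta_j=\frac12(j+1)^{-2}$ when $j=0$ or $j=\lfloor(1+\eta)^l\rfloor$ for an integer $l\ge0$. Set $\delta_j=0$ otherwise. Only $O(\log\log N)$ of the weights with $j\le J$ are nonzero.

Every $i\le J$ has such an index $j$ in $[i-\eta i-1,\,i]$. Hence $\tilde\delta_i\ge c(i+1)^{-2}2^{-\eta i}$. By (6), we have $2^iD(4^i\lambda)\le\kappa\lambda^{-1/(2\beta)}2^{-2\eta i}$. The sum in (4) is therefore at most $C\lambda^{-1/(2\beta)}$.

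Both conditions in (4) then hold for $n=N$ and $\lambda\ge CN^{-2\beta}$. Lemma 1 gives the result. ∎

### C.3 Proof of Theorem 3

We first prove a form of the Remez inequality. *If a real polynomial $\psi$ has degree at most $n$ and $\psi(0)=1$, then $B=\{u>0:|\psi(u)|\le1/2\}$ satisfies $\int_Bdu/u<\log(4n^2)$.*

Suppose otherwise. Let $t_0<\dots<t_n$ be the extremal points of the degree-$n$ Chebyshev polynomial on $[1/(4n^2),1]$. Taking quantiles of $du/u$ on $B$ gives points $x_0<\dots<x_n$ in $B$ with $x_j/x_i\ge t_j/t_i$ for $j>i$. Lagrange interpolation at zero gives
$$2\le\sum_j\prod_{i\ne j}\Big|1-\frac{x_j}{x_i}\Big|^{-1}\le\sum_j\prod_{i\ne j}\Big|1-\frac{t_j}{t_i}\Big|^{-1}=\cosh\Big(2n\operatorname{artanh}\frac1{2n}\Big)\le\frac53.$$
The equality evaluates the modulus of that Chebyshev polynomial at zero. This contradiction proves the claim.

Now use the family above with
$$k=\lceil\log(10Q)\log(4en^2)\rceil,\qquad \epsilon=\frac U{4en^2}.$$
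Draw the $u_l$ independently and log-uniformly from $[\epsilon,U]$. Use noiseless labels with $u_l(\theta_l^*)^2=\epsilon^{2r}/k$. Every resulting problem lies in $\mathcal P$.

Condition on the schedules and on which input each training example is. For each method, $\theta_l^*-\hat\theta_l=\psi_l(u_l)\theta_l^*$. Here $\psi_l$ has degree at most $n$, satisfies $\psi_l(0)=1$, and has coefficients that do not depend on $u_1,\dots,u_k$.

By the claim, the independent events $|\psi_l(u_l)|>1/2$ each have probability at least $1/\log(4en^2)$. The probability that none occurs is at most $1/(10Q)$. A union bound shows that, with probability at least $9/10$, every method has risk at least
$$\frac{\epsilon^{2r}}{4k}\ge c\,n^{-4r}k^{-4\beta r-1}.$$
By averaging, the same holds for some fixed choice of $u_1,\dots,u_k$. ∎
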